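\documentclass{article}

\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\ELL}{\mathcal{L}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{The Kuramoto model on acyclic signed graphs:\\ a short proof of a synchronization criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
 In an acyclic network of oscillators, influence propagates from a few leaders and never returns to its source.
 For the Kuramoto model on a finite network of this type, with couplings of any sign, Delabays, Jacquod and D\"orfler found a criterion for exponential synchronization from almost all initial conditions.
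 It requires that the leaders share one natural frequency, and that the deviation from it at each other vertex be zero or smaller in absolute value than the residual outgoing weight of that vertex.
 We give a short proof of their theorem, which consists of one differential inequality and the variation of constants formula for a scalar linear equation.
 It uses neither asymptotically autonomous semiflows, nor chain recurrence, nor stable manifolds.
 Under the same criterion, it shows that every initial condition leads to exponential synchronization, with constants that may depend on the initial condition.
 A trigonometric identity then identifies the type of equilibrium reached by almost all trajectories.
\end{abstract}

\paragraph{Keywords.}
Kuramoto model, synchronization, acyclic graphs, signed graphs, Riccati inequality.

\paragraph{AMS subject classifications.}
34D06, 34D05

\section{Introduction}
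The model proposed by Kuramoto~\cite{Kur75} is a common starting point for understanding how coupled oscillators come to share a frequency; see~\cite{Dor14} for a review.
On a network of $n$ oscillators, it reads
\begin{align}\label{eq:main}
 \dot\theta_i &= \omega_i-\sum_{j=1}^n a_{ij}\sin(\theta_i-\theta_j)\, , & i&\in\{1,\dots,n\}\, ,
\end{align}
with natural frequencies $\omega_i\in\mathbb{R}$ and couplings $a_{ij}\in\mathbb{R}$.
Symmetric couplings make~\eqref{eq:main} a gradient system on $\mathbb{R}^n$.
This structure is in general lost for one-way couplings, and global convergence then needs another explanation.

For acyclic networks, Ha and Li~\cite{Ha14} proved synchronization from certain regions of the state space.
Delabays, Jacquod and D\"orfler~\cite[Theorem~2.2]{Del19} allowed arbitrary signs and showed that an explicit condition on the parameters, recalled in~\eqref{eq:cond} below, implies exponential synchronization from almost all initial conditions.
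They proceed one oscillator at a time.
At each step, the theory of asymptotically autonomous semiflows of Mischaikow, Smith and Thieme~\cite{Mis95} places the limit set of the oscillator in the chain recurrent set of a limiting equation.
Unstable equilibria are then discarded by means of their stable manifolds, and the rate is obtained by linearization.

Welde, Kvalheim and Kumar~\cite{Wel23} later proved an almost global stability theorem for general triangular systems under a hyperbolicity assumption.
Their argument also rests on~\cite{Mis95} and on the stable manifold theorem.
With the leaders held fixed, it covers the hyperbolic case of the theorem of~\cite{Del19}, but not the case where the inputs of some oscillator cancel out in the limit.

In this note, we prove the full theorem of~\cite{Del19} by one-variable calculus.
The idea is to follow the frequency of an oscillator rather than its angle.
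This frequency is bounded, and it solves a scalar linear equation whose forcing is exponentially small by induction.
An inequality of Riccati type shows that the coefficient of this equation eventually stays away from zero, unless the inputs cancel out, in which case there is nothing left to prove.
Exponential decay follows \emph{whatever the sign of the coefficient}.
There is thus no need to locate the limit, to decide whether it is stable, or to remove a set of initial conditions.

We keep from~\cite{Del19} the induction over the vertices, the use of the local order parameter, and the treatment of the case where it vanishes.
The link between sinusoidal coupling and Riccati equations is well known~\cite{Mar09}.
Integrating forward or backward in time according to the sign of the coefficient is the classical device of the theory of exponential dichotomies~\cite{Cop78}.
Identity~\eqref{eq:pair} is the one behind the constants of motion of Watanabe and Strogatz~\cite{Wat94}.
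We derive below all that we need of these ideas.

The theorem is proved in section~\ref{sec:suff}, using only the notation of this introduction.
In section~\ref{sec:stab}, we recover the additional information given in~\cite{Del19} on the equilibrium that is typically reached.
In section~\ref{sec:tight}, an example shows that the constants cannot be made independent of the initial condition.
The results of~\cite{Del19} on oriented cycles are separate and are not discussed here.

\subsection{Definitions}
The interaction graph has vertices $1,\dots,n$ and an edge from $i$ to $j$ whenever $a_{ij}\neq0$.
We assume throughout that it is \emph{acyclic}, i.e., that it has no directed cycle of any length.
We can then number the vertices so that
\begin{align}\label{eq:order}
 a_{ij}&=0 \qquad \text{for } j\geq i\, .
\end{align}
As in~\cite{Del19}, a vertex with no outgoing edge is a \emph{leader}, and $\ELL$ is the set of leaders.
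The \emph{residual outgoing weight} of $i$ measures by how much its strongest edge outweighs all its other edges together,
\begin{align}
 \rho_i &\coloneqq \max\Big\{0,\ 2\max_j|a_{ij}|-\sum_j|a_{ij}|\Big\}\, .
\end{align}
It vanishes at the leaders.
States are points $\bm\theta$ of the torus $\mathbb{T}^n=(\mathbb{R}/2\pi\mathbb{Z})^n$, equipped with Lebesgue measure.
Along a trajectory, we lift the angles to smooth real functions.
The right-hand side of~\eqref{eq:main} is smooth and bounded, so solutions are unique, exist for all times, and have bounded frequencies $\dot\theta_i$.

\subsection{Local order parameter}
The \emph{local order parameter}~\cite{Res06,Del19} of vertex $i$ and its amplitude are
\begin{align}
 z_i&\coloneqq\sum_j a_{ij}e^{\ii\theta_j}\, , & r_i&\coloneqq|z_i|\, .
\end{align}
By~\eqref{eq:order}, they depend only on $\theta_1,\dots,\theta_{i-1}$.
We also use the real and imaginary parts of $e^{\ii\theta_i}\bar z_i$,
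\begin{align}\label{eq:cs}
 c_i&\coloneqq\sum_j a_{ij}\cos(\theta_i-\theta_j)\, , & s_i&\coloneqq\sum_j a_{ij}\sin(\theta_i-\theta_j)\, .
\end{align}
At every state,
\begin{align}\label{eq:basic}
 \dot\theta_i&=\omega_i-s_i\, , & c_i^2+s_i^2&=r_i^2\, , & r_i&\geq\rho_i\, ,
\end{align}
where the last relation is the triangle inequality, with the largest term of $z_i$ set apart.

\subsection{Synchronization}
Each leader rotates at its own natural frequency, so the network can reach a common frequency only if the leaders already share one.
We work in the frame rotating at that frequency, where $\omega_i=0$ for $i\in\ELL$ and the synchronous states are the equilibria of~\eqref{eq:main}.
A trajectory \emph{synchronizes exponentially}, at rate $\mu>0$, if $\dot\theta_i=O(e^{-\mu t})$ as $t\to\infty$ for all $i$.
Integration over $[t,\infty)$ then gives a limit $\bm\theta^*$ with
\begin{align}
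 \theta_i(t)&=\theta_i^*+O(e^{-\mu t})\, , & i&\in\{1,\dots,n\}\, ,
\end{align}
and $\bm\theta^*$ is an equilibrium by continuity of the vector field.
The rate and the implied constants may depend on the trajectory.

\section{Oriented acyclic networks}
The criterion of~\cite{Del19} can be written as follows: for each $i\in\{1,\dots,n\}$,
\begin{align}\label{eq:cond}
 |\omega_i|<\rho_i \qquad\text{or}\qquad \omega_i=0\, .
\end{align}
We first prove that it forces every trajectory to synchronize, and only afterwards look at the limits.

\subsection{Sufficient condition}\label{sec:suff}

\begin{theorem}\label{thm:main}
 Consider the system~\eqref{eq:main} on an acyclic graph with weights of arbitrary sign and magnitude, and assume~\eqref{eq:cond}.
 Then every trajectory synchronizes exponentially.
\end{theorem}

\begin{proof}
 Fix a trajectory.
 We show by induction on $i$ that $\dot\theta_i$ decays exponentially.

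 {\it Base case.}
 Vertex $1$ is a leader, so $\dot\theta_1=\omega_1=0$.

 {\it Induction step.}
 Suppose that $\dot\theta_j=O(e^{-\mu t})$ for all $j<i$, with $\mu>0$.
 Drop the index $i$ and let $v\coloneqq\dot\theta_i=\omega-s$.
 Since $\dot z=O(e^{-\mu t})$, we have $r=r^*+O(e^{-\mu t})$ for some $r^*\geq\rho$.
 If $r^*=0$, then~\eqref{eq:cond} gives $\omega=0$, so $|v|\leq r=O(e^{-\mu t})$ and we are done.
 Otherwise~\eqref{eq:cond} gives $r^*>|\omega|$.
 Decreasing $\mu$ if necessary, choose $\kappa$ with
 \begin{align}\label{eq:kappa}
  \mu<\kappa<\lambda\coloneqq\sqrt{(r^*)^2-\omega^2}\, .
 \end{align}
 Differentiating the two sums in~\eqref{eq:cs} yields
 \begin{align}\label{eq:ode}
  \dot c&=-sv+O(e^{-\mu t})\, , & \dot v&=-cv+f\, , \quad\text{with } |f(t)|\leq Ce^{-\mu t}\, ,
 \end{align}
 where the error terms collect the contributions of the $\dot\theta_j$, $j<i$.

 As $-2sv=v^2+s^2-\omega^2\geq r^2-c^2-\omega^2$, the first equation gives
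 \begin{align}\label{eq:riccati}
  2\dot c&\geq\lambda^2-c^2-o(1)\, .
 \end{align}
 At large times, we therefore have $\dot c\geq(\lambda^2-\kappa^2)/4>0$ whenever $|c|\leq\kappa$.
 So if $c$ lies in $[-\kappa,\kappa]$ at such a time, it leaves this interval through the top and never returns.
 Hence there is a $T\geq0$ such that either $c\geq\kappa$ on $[T,\infty)$, or $c\leq-\kappa$ on $[T,\infty)$.

 Let $t\geq T$, and put $\tau=T$ in the first case and $\tau=2t$ in the second.
 Solving the second equation of~\eqref{eq:ode} from time $\tau$ gives
 \begin{align}
  v(t)&=E(\tau)v(\tau)+\int_\tau^tE(u)f(u)\,du\, , & E(u)&\coloneqq\exp\Big(-\int_u^tc\Big)\, .
 \end{align}
 In both cases $E(u)\leq e^{-\kappa|t-u|}$ for $u$ between $\tau$ and $t$, and $|t-\tau|\geq t-T$.
 Since $v$ is bounded and $|f(u)|\leq Ce^{-\mu t}e^{\mu|t-u|}$, we conclude that
 \begin{equation*}
  |v(t)|\leq e^{-\kappa(t-T)}\sup|v|+\frac{C}{\kappa-\mu}\,e^{-\mu t}=O(e^{-\mu t})\, . \qedhere
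 \end{equation*}
\end{proof}

\begin{remark}
 Theorem~2.2 of~\cite{Del19} is the same statement for almost every trajectory.
 Condition~\eqref{eq:cond} holds on every acyclic graph when the natural frequencies are identical, since all $\omega_i$ then vanish in the rotating frame.
\end{remark}

The proof also provides a rate.
From now on, a star denotes the value of a quantity at the limit $\bm\theta^*$ of the trajectory.

\begin{corollary}\label{cor:rate}
 Under the assumptions of Theorem~\ref{thm:main}, a trajectory synchronizes at every rate $\mu>0$ such that $\mu^2<(r_i^*)^2-\omega_i^2$ for all $i$ with $r_i^*>0$.
 In particular, if $\rho_i>0$ for all $i\notin\ELL$, then any positive $\mu<\min_{i\notin\ELL}(\rho_i^2-\omega_i^2)^{1/2}$ is a rate for all trajectories.
\end{corollary}

\begin{proof}
 Start the induction with this $\mu$.
 It never has to be decreased in~\eqref{eq:kappa}.
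 The second claim follows because $r_i^*\geq\rho_i$, and $r_i^*=0$ at the leaders.
\end{proof}

\subsection{Equilibria and stability}\label{sec:stab}
At an equilibrium, \eqref{eq:basic} gives $s_i=\omega_i$ and $c_i=\pm(r_i^2-\omega_i^2)^{1/2}$.
Under~\eqref{eq:cond}, this vanishes only if $r_i=0$.
The inequality $c_i\geq0$ then says that either $z_i=0$, or $\theta_i$ is at distance less than $\pi/2$ from the argument of $z_i$.
These are the limits that the proof in~\cite{Del19} assigns to almost all trajectories.
We obtain this conclusion without stable manifolds.

\begin{proposition}\label{prop:generic}
 Under the assumptions of Theorem~\ref{thm:main}, fix $i\notin\ELL$ and all initial angles except $\theta_i(0)$.
 Then at most one value of $\theta_i(0)$ modulo $2\pi$ leads to $c_i^*<0$.
 Consequently, for any angles of the leaders and almost all initial angles of the other oscillators, $c_i^*\geq0$ for all $i$.
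\end{proposition}

\begin{proof}
 Let $\bm\theta$ and $\tilde{\bm\theta}$ be two trajectories whose initial conditions differ only in the $i^{\rm th}$ angle.
 By~\eqref{eq:order}, $\theta_j=\tilde\theta_j$ at all times for $j<i$.
 Write $\theta_i=m+\delta$ and $\tilde\theta_i=m-\delta$, and let $b\coloneqq\sum_ja_{ij}\cos(m-\theta_j)$.
 The addition formulas give $\dot\delta=-b\sin\delta$ and $c_i+\tilde c_i=2b\cos\delta$, so
 \begin{align}\label{eq:pair}
  \frac{d}{dt}\sin\delta&=-\frac{c_i+\tilde c_i}{2}\,\sin\delta\, .
 \end{align}
 If $c_i$ and $\tilde c_i$ both have negative limits, the only bounded solution of this linear equation is zero.
 Then $\sin\delta(0)=0$, which means that $\theta_i(0)=\tilde\theta_i(0)$ modulo $2\pi$.

 As a function of the initial condition, $c_i^*$ is a pointwise limit of continuous functions, so it is Borel measurable.
 By Fubini's theorem, for fixed angles of the leaders, each set $\{c_i^*<0\}$ with $i\notin\ELL$ has measure zero.
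 At the leaders, $c_i^*=0$.
\end{proof}

In particular, any choice of angles for the leaders extends to an equilibrium with $c_i\geq0$ for all $i$.
For the next statement only, we use the principle of linearized stability: an equilibrium is locally exponentially stable if all eigenvalues of the Jacobian matrix have negative real part, and unstable if one of them has positive real part~\cite[Chapter~4]{Kha02}.

\begin{corollary}[Delabays, Jacquod and D\"orfler~\cite{Del19}]\label{cor:unique}
 Under the assumptions of Theorem~\ref{thm:main}, fix the angles of the leaders and consider the dynamics of the other oscillators.
 Let $\bm\theta^+$ be an equilibrium with $c_i\geq0$ for all $i$.
 Assume that $r_i>0$ at $\bm\theta^+$ for all $i\notin\ELL$, which is automatic if $\rho_i>0$ for all $i\notin\ELL$.
 Then $\bm\theta^+$ attracts almost all initial conditions, it is locally exponentially stable, and all other equilibria are unstable.
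\end{corollary}

\begin{proof}
 Any equilibrium with $c_i\geq0$ for all $i$ satisfies $e^{\ii\theta_i}\bar z_i=(r_i^2-\omega_i^2)^{1/2}+\ii\omega_i$.
 When $z_i\neq0$, this determines $\theta_i$ from $\theta_1,\dots,\theta_{i-1}$.
 By induction, such an equilibrium coincides with $\bm\theta^+$, and Proposition~\ref{prop:generic} gives the first claim.
 The Jacobian matrix is triangular, with diagonal entries $-c_i$, $i\notin\ELL$.
 They are all negative at $\bm\theta^+$, and at least one is positive at any other equilibrium.
\end{proof}

\subsection{Tightness of the conclusions}\label{sec:tight}
Three oscillators suffice to show why the statements above are qualified as they are.

\begin{example}
 Place two leaders at $\theta_1=\phi$ and $\theta_2=-\phi$, with $0\leq\phi\leq\pi/2$.
 Let $a_{31}=a_{32}=1$ and let all natural frequencies vanish, so that~\eqref{eq:cond} holds.
 Then $r_3=2\cos\phi$ and $\dot\theta_3=-r_3\sin\theta_3$, whence, for $|\theta_3(0)|<\pi$,
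 \begin{align}
  \tan\frac{\theta_3(t)}{2}&=e^{-r_3t}\tan\frac{\theta_3(0)}{2}\, .
 \end{align}
 For $\phi<\pi/2$, the best rate of a nonconstant trajectory is $r_3$, which is the threshold in Corollary~\ref{cor:rate}.
 It tends to zero as $\phi\to\pi/2$, so no rate is common to all initial conditions.
 For fixed $\phi<\pi/2$, the time needed to reach $\theta_3=\pi/2$ diverges as $\theta_3(0)\to\pi$, so the implied constants are not uniform either.
 Finally, for $\phi=\pi/2$, every value of $\theta_3$ is an equilibrium, so the assumption $r_i>0$ cannot be removed from Corollary~\ref{cor:unique}.
\end{example}

\section{Conclusion}
We gave an elementary proof that criterion~\eqref{eq:cond} implies exponential synchronization of the Kuramoto model on finite acyclic graphs with signed weights.
Inequality~\eqref{eq:riccati} and variation of constants take the place of the limit semiflow, its chain recurrent set, and the local analysis of the equilibria.
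The same estimate applies whether the limit is stable or unstable, which is why the exceptional set of initial conditions in~\cite{Del19} is not needed for synchronization.
That set matters only for deciding which equilibrium is reached, and it is then controlled by identity~\eqref{eq:pair}.

\end{document}
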